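# How much irreducibility survives a random projection? Sharp limits for compressive mixture proportion estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for mixture proportion estimation from randomly projected data require enough dimensions to preserve a margin. We ask what happens with fewer. Suppose the known component gives positive mass to a ball of radius $r$, and the unknown component avoids the concentric ball of radius $R$. We show that a Gaussian projection to $k$ dimensions biases the mixture proportion by at most $(r/R)^{k-o(k)}$, in any ambient dimension, and that no linear map improves on $(r/R)^k$ in the worst case. The dimension required is therefore linear in the inverse margin, whereas Johnson-Lindenstrauss arguments give a quadratic dependence. For every sample size we also determine the error of the best upper confidence bound, up to a factor $e^{o(k)}$. It is attained by a Blanchard-Lee-Scott estimator over products of balls.

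**Keywords:** Mixture proportion estimation, random projections, irreducibility, margin, large deviations.

## 1. Introduction and background

Let $G$ and $H$ be Borel probability measures on $\mathbb R^d$, let $\kappa\in[0,1]$, and put
$$F=(1-\kappa)\cdot G+\kappa\cdot H.$$
In mixture proportion estimation (MPE) one estimates $\kappa$ from $n$ independent draws from each of $F$ and $H$. In compressive MPE, every draw $X$ is seen only through $MX$, for a single $k\times d$ matrix $M$. We write $Q_M\doteq Q\circ M^{-1}$, and call $M$ *Gaussian* if its entries are i.i.d. $N(0,1)$.

Blanchard et al. (2010) showed how to estimate consistently the maximal proportion
$$\kappa^*(F|H)\doteq\inf_{S:\,H(S)>0}\frac{F(S)}{H(S)}=\kappa+(1-\kappa)\cdot\kappa^*(G|H).$$
This equals $\kappa$ when the pair is *irreducible*, meaning that $\kappa^*(G|H)=0$. Their (BLS) estimator minimises an upper confidence bound for $F(S)/H(S)$ over a class of sets. Scott (2015) obtained a rate of convergence when irreducibility is witnessed by a ball. To handle compressed data, Reeve and Kabán (2019) gave this ball a margin.

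**Irreducibility condition 1** *The pair $(G,H)$ satisfies the margin condition with radii $0<r<R$ and constants $\mu\in[0,1)$, $\nu\in(0,1]$ if, for some $x_0\in\mathbb R^d$,*
$$H\big(\overline B(x_0,r)\big)\ge\nu,\qquad G\big(B(x_0,R)\big)\le\mu .$$
*We call $\gamma\doteq\log(R/r)$ the relative margin.*

Here $B$ and $\overline B$ denote open and closed balls. Closing the inner ball weakens their condition slightly. For Gaussian matrices their result takes the following form.

**Theorem 1 (Reeve and Kabán (2019), Corollary 10)** *Assume condition 1 and $0<\kappa<1$. Let $w$ be the Gaussian width of the nearest-point projection of $\mathrm{supp}(F)$ onto $\overline B(x_0,R)$. There is a universal $C$ such that, if $k\ge C\big(w+R\sqrt{\log(2/\delta)}\big)^2/(R-r)^2$, then with probability at least $1-\delta$ Scott's estimator on the compressed data satisfies*
$$\kappa\le\hat\kappa\le\kappa+\frac\mu\nu+\Big(1+\frac\mu\nu\Big)\frac C\nu\sqrt{\frac{k\log(en)+\log(1/\delta)}{n}}.$$

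For smaller $k$ the projection may destroy irreducibility, and our question is by how much. A partial answer comes from preserving the margin only on average, as in Arriaga and Vempala (2006). For $\mu=0$ and $\gamma\le1$, a ball about $Mx_0$ of radius $\sqrt{krR}$ gives a bias of $e^{-\Omega(\gamma^2k)}$. Thus $k=O(\gamma^{-2}\log(1/\varepsilon))$ suffices for accuracy $\varepsilon$.

We shall see that the worst-case bias is in fact $e^{-\gamma k+o(k)}$. For fixed $\gamma$ and unlimited data, the dimension needed is therefore $(1+o(1))\,\gamma^{-1}\log(1/\varepsilon)$. With $n$ samples, once $n$ exceeds a fixed polynomial in $k$ and $1/\varepsilon$, an upper confidence bound of accuracy $\varepsilon$ needs
$$k\asymp\max\left\{\frac{\log(1/\varepsilon)}{\gamma},\ \frac{\log^2(1/\varepsilon)}{\gamma^2\log n}\right\}\tag{1}$$
dimensions, uniformly over $\gamma\le 1$. In particular, a larger sample permits a *smaller* dimension.

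The difficulty is that one matrix is shared by all the data. Shrinking the ball about $Mx_0$ improves the ratio of its expected masses under $G_M$ and $H_M$. However, its expected $H_M$-mass may come entirely from exponentially rare matrices, as when $H$ is a point mass at distance $r$ from $x_0$. We therefore build the witnessing set while revealing $M$, one block of rows at a time.

The closest earlier work outside MPE concerns linear separation after projection, either exact (Bandeira et al., 2014) or on average (Kabán and Durrant, 2017). Divergences and large deviations of projections have been computed for particular families, such as Gaussians (Sao, 2026) and $\ell_p$ balls (Lopatto et al., 2023), whereas our distributions are arbitrary. Within MPE, the methods of Ramaswamy et al. (2016) and Garg et al. (2021) assume a separating kernel function or a nearly pure bin of a learned score. They do not address whether such structure survives compression. To our knowledge, no guarantee with subquadratic dependence on $1/\gamma$ was previously known for a shared random projection.

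Section 2 gives the estimator and a finite sample bound. Section 3 proves a lower bound and deduces (1). Section 4 identifies the exact exponent.

## 2. A Blanchard-Lee-Scott estimator over products of balls

**Definition 1 (Products of balls)** *Let $\mathcal P_k$ consist of all sets $B_1\times\dots\times B_m\subseteq\mathbb R^k$, where $b_1+\dots+b_m=k$ and each $B_j$ is either a closed ball in $\mathbb R^{b_j}$ or the whole of $\mathbb R^{b_j}$.*

Let $\hat F,\hat H$ be the empirical measures of the compressed samples. For $\delta\in(0,1)$ define
$$\beta_n\doteq2\sqrt{\frac{3k\log(2n+1)+\log(32/\delta)}{n}},\qquad
\hat\kappa_{\rm PB}\doteq\min\left\{\inf_{A\in\mathcal P_k}\left(\frac{\hat F(A)^{1/2}+\beta_n}{\big(\hat H(A)^{1/2}-\beta_n\big)_+}\right)^2,\ 1\right\}.$$
This estimator needs no knowledge of $M,x_0,r,R,\mu$ or $\nu$.

**Theorem 2** *Assume condition 1, let $M$ be Gaussian, and fix $m\in\{1,\dots,k\}$. With probability at least $1-\delta$,*
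$$\kappa\le\hat\kappa_{\rm PB}\le\kappa+\frac4{\delta\nu}\exp\Big(-\frac19\min\{\gamma\sqrt{km},\,m\}\Big)+\frac{2^{m+1}\mu}{\nu}+8\beta_n\sqrt{\frac{2^{m+1}}\nu}.$$

The parameter $m$ appears only in the analysis, where it trades bias against sampling error. For $\mu=0$ and $\gamma\le1$, the choice $m=k$ already gives a bias of order $e^{-\gamma k/9}$.

### 2.1. Proof of Theorem 2

We use two lemmas. The first is the usual BLS argument (compare Reeve and Kabán, 2019, Lemma 4), run with relative deviations.

**Lemma 3** *Fix any $M,G,H,\kappa$. With probability at least $1-\delta/2$, every $A\in\mathcal P_k$ with $H_M(A)>0$ satisfies*
$$\kappa\le\hat\kappa_{\rm PB}\le\kappa+\frac{G_M(A)}{H_M(A)}+\frac{8\beta_n}{\sqrt{H_M(A)}}.$$

**Proof** Balls in $\mathbb R^b$ have VC dimension $b+1$ (Dudley, 1979), and there are $2^{k-1}$ choices of block sizes. By Sauer's lemma, $\mathcal P_k$ cuts out at most $\Pi\doteq(2n+1)^{3k}$ subsets of any $2n$ points.

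We apply the relative Vapnik-Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). For a distribution $Q$ with empirical measure $\hat Q$, they state that each of
$$\sup_A\frac{Q(A)-\hat Q(A)}{Q(A)^{1/2}},\qquad\sup_A\frac{\hat Q(A)-Q(A)}{\hat Q(A)^{1/2}}$$
exceeds $2\sqrt{\log(4\Pi/\delta')/n}$ with probability at most $\delta'$. Take $\delta'=\delta/8$. With probability at least $1-\delta/2$, we then have $|\hat Q(A)^{1/2}-Q(A)^{1/2}|\le\beta_n$ for all $A\in\mathcal P_k$ and both $Q\in\{F_M,H_M\}$.

On this event every finite term in the infimum defining $\hat\kappa_{\rm PB}$ is at least $F_M(A)/H_M(A)\ge\kappa$. For the upper bound, put $x\doteq F_M(A)/H_M(A)$ and $z\doteq2\beta_n/\sqrt{H_M(A)}$. Then $(1-z)\sqrt{\hat\kappa_{\rm PB}}\le\sqrt x+z$. Since $\hat\kappa_{\rm PB}\le1$, this gives $\sqrt{\hat\kappa_{\rm PB}}-\sqrt x\le2z$, and hence $\hat\kappa_{\rm PB}\le x+4z$. Finally, $x\le\kappa+G_M(A)/H_M(A)$. ■

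The class $\mathcal P_k$ is invariant under translations and dilations, so in the proofs we take $x_0=0$, $r=1$ and $R=e^\gamma$. Call $(G,H)$ *separated* if $H$ is supported in $\{\|x\|\le1\}$ and $G$ in $\{\|x\|\ge R\}$. Under condition 1, conditioning on these two sets gives a separated pair $(G^\circ,H^\circ)$ with $H\ge\nu H^\circ$ and $G(S)\le G^\circ(S)+\mu$ for all $S$. On the event of Lemma 3 we therefore have
$$0\le\hat\kappa_{\rm PB}-\kappa\le\frac{G^\circ_M(A)+\mu}{\nu H_M^\circ(A)}+\frac{8\beta_n}{\sqrt{\nu H_M^\circ(A)}}.\tag{2}$$

The second lemma rests on the observation that reweighting a separated pair leaves it separated. The margin can thus be used afresh by each block of rows.

**Lemma 4** *Let $(G,H)$ be separated, $M$ Gaussian and $1\le m\le k$. With probability at least $1-\delta/2$, some $A\in\mathcal P_k$ satisfies*
$$H_M(A)\ge2^{-m-1},\qquad\frac{G_M(A)}{H_M(A)}\le\frac4\delta\exp\Big(-\frac19\min\{\gamma\sqrt{km},m\}\Big).$$

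**Proof** Let $b\doteq\lfloor k/m\rfloor\ge k/(2m)$, and let $\Theta_1,\dots,\Theta_m$ be consecutive blocks of $b$ rows of $M$. Put $S_j\doteq\{x:\|\Theta_jx\|\le\sqrt b\}$.

For $W\sim N(0,I_b)$, the variable $U\doteq\log(\|W\|/\sqrt b)$ has density $c_b\exp(-b(e^{2u}-1-2u)/2)$. Stirling's formula gives $c_b\ge e^{-1/6}\sqrt{b/\pi}$. For $u\le0$ the density is at least $c_be^{-bu^2}$, so
$$D\doteq\mathbb P[-\gamma<U\le0]\ge\tfrac13\min\{\gamma\sqrt b,1\}.$$
By Fubini's theorem, every separated pair $(G',H')$ independent of $\Theta_j$ satisfies
$$\mathbb E\big[H'(S_j)-G'(S_j)\big]\ge D.\tag{3}$$

Set $\omega_0\doteq1$. Given $\omega_{j-1}$, let $G',H'$ be the probability measures proportional to $\omega_{j-1}\,dG$ and $\omega_{j-1}\,dH$. Define
$$\omega_j\doteq\begin{cases}\omega_{j-1}\cdot(1+\mathbb 1_{S_j})/2&\text{if }H'(S_j)>G'(S_j),\\ \omega_{j-1}&\text{otherwise,}\end{cases}\qquad\rho_j\doteq\frac{\int\omega_j\,dG}{\int\omega_j\,dH}.$$
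In either case $\rho_j/\rho_{j-1}\le1-(H'(S_j)-G'(S_j))/2$. Applying (3) conditionally on the earlier blocks gives
$$\mathbb E\rho_m\le(1-D/2)^m\le\exp\Big(-\frac19\min\{\gamma\sqrt{km},m\}\Big).$$

Expanding the product writes $\omega_m$ as an average of indicators of sets $M^{-1}A$ with $A\in\mathcal P_k$. The corresponding average of $H_M(A)-G_M(A)/(2\rho_m)$ equals $\frac12\int\omega_m\,dH\ge2^{-m-1}$. Hence some $A$ has both $H_M(A)\ge2^{-m-1}$ and $G_M(A)\le2\rho_mH_M(A)$. Markov's inequality for $\rho_m$ finishes the proof. ■

**Proof [Proof of Theorem 2]** Apply Lemma 4 to $(G^\circ,H^\circ)$, substitute into (2), and take a union bound. ■

## 3. A lower bound for every linear compression

Fix $r<R$, $\nu\in(0,1]$ and $\delta\in(0,1/4]$. An *instance* is a triple $(G,H,\kappa)$ satisfying condition 1 with $\mu=0$. An estimator is a function of $M$ and the compressed samples.

**Definition 2 (Optimal error)** *An estimator is* conservative *if $\mathbb P[\hat\kappa\ge\kappa]\ge1-\delta$ for every fixed matrix $M$ and every instance. Let $\varepsilon^*(k,n)$ be the infimum of those $\varepsilon$ with the following property. For every $d$ there are a distribution of $k\times d$ matrices and a conservative estimator such that $\mathbb P[\hat\kappa\le\kappa+\varepsilon]\ge1-\delta$ on every instance, with $M$ drawn independently of the samples.*

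A conservative estimator is an upper confidence bound that remains valid when the matrix is unfavourable. The estimator $\hat\kappa_{\rm PB}$ is conservative, as is every generalised BLS estimator of Reeve and Kabán (2019) at this confidence level. One-sided inference of this kind goes back to Donoho (1988).

For $t\in(0,1]$ define
$$I(t)\doteq\frac{t^2-1}2-\log t,\qquad\Delta(t)\doteq I(te^{-\gamma})-I(t)=\gamma-\frac{t^2}2\big(1-e^{-2\gamma}\big),$$
and let
$$\mathcal E(k,n)\doteq\inf_{t\in(0,1]}\max\left\{e^{-k\Delta(t)},\ \sqrt{e^{kI(t)}/n}\right\}.\tag{4}$$
The first term increases with $t$, and the second decreases from $+\infty$. Thus $\mathcal E=n^{-1/2}$ if $\log n\le2kI(r/R)$. Otherwise $\mathcal E$ is the common value of the two terms at their crossing point. As $n\to\infty$, it decreases to $(r/R)^k$.

**Theorem 5** *Let $d\ge k(k+2)$, let $H$ and $G$ be uniform on concentric spheres of radii $r$ and $R$, and let $\kappa=1/2$. For every $k\times d$ matrix $M$ and every conservative estimator,*
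$$\kappa^*(G_M|H_M)\ge(r/R)^k,\qquad\mathbb P\big[\hat\kappa\ge\kappa+\mathcal E(k,n)/8\big]\ge1/2.$$
*In particular, $\varepsilon^*(k,n)\ge\mathcal E(k,n)/8$.*

**Proof [Proof of Theorem 5]** After a rotation, $Mx$ depends only on the first $k$ coordinates of $x$. Let $h$ and $g$ be the densities of these coordinates under $H$ and $G$. On the unit ball $h(y)$ is proportional to $(1-\|y\|^2)^{(d-k-2)/2}$, and $g(y)=R^{-k}h(y/R)$. So for $\|y\|<1$,
$$\frac{g(y)}{h(y)}=R^{-k}\left(\frac{1-\|y\|^2/R^2}{1-\|y\|^2}\right)^{\frac{d-k-2}2}\ge R^{-k}\exp\Big(\frac{d-k-2}2\big(1-R^{-2}\big)\|y\|^2\Big).\tag{5}$$
This proves the first claim.

Let $\alpha\doteq\mathcal E/4$. We find a set $S\subseteq\mathbb R^k$, of mass $q\doteq\int_Sh$, such that
$$n\alpha^2q\le1/16,\qquad g\ge2\alpha h\ \text{ outside }S.\tag{6}$$
If $\mathcal E=n^{-1/2}$, take $S=\mathbb R^k$. Otherwise let $t<1$ be the crossing point in (4), and take $S=\{\|y\|^2\le t^2k/d\}$. Then $q\le e^{-kI(t)}$ by Dasgupta and Gupta (2003, Lemma 2.2), which gives the first part of (6). Outside $S$, (5) and $d\ge k(k+2)$ give $g\ge e^{-1/2}e^{-k\Delta(t)}h\ge2\alpha h$.

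By (6), the probability density $g'\doteq(1-\alpha q)g+\alpha h\mathbb 1_S$ is at least $\alpha h$ everywhere. Let $Y$ have density $(g'-\alpha h)/(1-\alpha)$, let $G'$ be the law of $(Y,R,0,\dots,0)$, and put $\kappa'\doteq(1+\alpha)/2$. Then $(G',H,\kappa')$ is an instance. The first $k$ coordinates of its mixture have density $f'=(g'+h)/2$, compared with $f=(g+h)/2$ for the original instance. Moreover,
$$\int\frac{(f'-f)^2}f=\frac{\alpha^2}4\int\frac{(h\mathbb 1_S-qg)^2}f\le\frac{\alpha^2}4(2q+2q^2)\le\alpha^2q.$$
The left side bounds the Kullback-Leibler divergence. By Pinsker's inequality, the two laws of the compressed samples are within total variation distance $\sqrt{n\alpha^2q/2}<1/4$.

The event $\{\hat\kappa\ge\kappa'\}$ has probability at least $3/4$ under the new instance. It therefore has probability at least $1/2$ under the original one, and $\kappa'=\kappa+\mathcal E/8$. ■

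Together with Theorem 2, this determines the exponent up to universal constants, however small the margin.

**Corollary 6** *Let $\gamma\le1$ and $n\ge\max\{k^2,2\}$, and put $\Psi\doteq\min\{\gamma k,\ \gamma\sqrt{k\log n},\ \log n\}$. For a constant $C$ depending only on $\delta$ and $\nu$,*
$$\tfrac18e^{-3\Psi}\le\varepsilon^*(k,n)\le Ce^{-\Psi/18}.$$

**Proof [Proof of Corollary 6]** In Theorem 2 take $m=\min\{k,\lceil(\log n)/2\rceil\}$. Then $\min\{\gamma\sqrt{km},m\}\ge\Psi/2$. The sampling term is $O(n^{(\log2-1)/4}\sqrt{\log n})=O(n^{-1/18})$. This proves the upper bound.

For the lower bound we show $\mathcal E\ge e^{-3\Psi}$. Since $\mathcal E\ge\max\{e^{-\gamma k},n^{-1/2}\}$, we may assume that $\Psi=\gamma\sqrt{k\log n}\le\log n$, whence $\gamma^2k\le\Psi$. Fix $t\in(0,1]$. If $kI(t)\ge\log n$, the second term in (4) is at least $1$. Otherwise $(1-t)^2\le I(t)\le(\log n)/k$, and so
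$$k\Delta(t)\le2\gamma(1-t)k+\gamma^2k\le3\Psi.\qquad■$$

Solving $\Psi\asymp\log(1/\varepsilon)$ for $k$ gives (1), for $\varepsilon$ small in terms of $\delta$ and $\nu$.

## 4. The exact exponent

We now show that the spheres of Theorem 5 are the hardest instance, up to subexponential factors.

**Theorem 7** *Fix $r,R,\nu,\delta$ as in Section 3. As $k\to\infty$, uniformly in $n$,*
$$\tfrac18\,\mathcal E(k,n)\le\varepsilon^*(k,n)\le e^{o(k)}\,\mathcal E(k,n).$$
*The upper bound is attained by $\hat\kappa_{\rm PB}$ with a Gaussian matrix. Moreover, on every instance, a Gaussian matrix satisfies with probability at least $1-\delta$*
$$\kappa^*(G_M|H_M)\le e^{o(k)}(r/R)^k.$$
*The $o(k)$ terms depend neither on the instance nor on $d$.*

By the Besicovitch differentiation theorem, the infimum defining $\kappa^*$ may be taken over balls. So Theorems 5 and 7 also give the worst-case limiting bias of the estimator in Theorem 1, with no condition on the Gaussian width.

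To leading order as $\varepsilon\to0$, accuracy $\varepsilon$ takes $\log(1/\varepsilon)/I(r/R)$ dimensions at the parametric sample size $n=\varepsilon^{-2-o(1)}$. With unlimited data it takes $\log(1/\varepsilon)/\gamma$. For $R/r=1.01$ these differ by a factor of about $100$, and (4) describes the whole curve between them.

Theorem 7 follows from a statement about projections alone. Its two exponents are those of the ball $\overline B(0,t\sqrt k)$ under $N(0,I_k)$ and $N(0,R^2I_k)$.

**Theorem 8** *Let $R>1$ and $t,\zeta,\delta\in(0,1)$. There is $k_0=k_0(R,t,\zeta,\delta)$ such that the following holds for all $k\ge k_0$, all $d$ and every separated pair $(G,H)$. With probability at least $1-\delta$ over a Gaussian $M$, some $A\in\mathcal P_k$ satisfies*
$$H_M(A)\ge e^{-k(I(t)+\zeta)},\qquad G_M(A)\le e^{-k(I(t/R)-\zeta)}.$$

**Proof [Proof of Theorem 7]** The lower bound is Theorem 5. Fix $\zeta\in(0,1)$. Choose a finite $T\subset(0,1)$ such that each $t\in(0,1]$ has some $t'\in T$ with $I(t')\le I(t)+\zeta$ and $\Delta(t')\ge\Delta(t)-\zeta$. This is possible because $I$ is decreasing and $\Delta(t)\to\gamma$ as $t\to0$.

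Apply Theorem 8 to $(G^\circ,H^\circ)$ at each $t'\in T$, with failure probability $\delta/(2|T|)$. By (2), for large $k$, with probability at least $1-\delta$ every $t\in(0,1]$ satisfies
$$\hat\kappa_{\rm PB}-\kappa\le\nu^{-1}e^{3\zeta k}e^{-k\Delta(t)}+8\nu^{-1/2}e^{\zeta k}\beta_ne^{kI(t)/2}.\tag{7}$$
The first term also bounds $\kappa^*(G_M|H_M)$. Letting $t\to0$ gives $\kappa^*(G_M|H_M)\le\nu^{-1}e^{3\zeta k}e^{-\gamma k}$.

If $\log n\le k^2$, then $\beta_n\sqrt n=O(k^{3/2})$. Optimising over $t$ bounds (7) by $e^{4\zeta k}\mathcal E$ for large $k$.

If $\log n>k^2$, then $\beta_n=O(\sqrt k\,e^{-k^2/4})$. A fixed $t$ with $\Delta(t)\ge\gamma-\zeta$ then bounds (7) by $e^{5\zeta k}e^{-\gamma k}\le e^{5\zeta k}\mathcal E$ for large $k$. Since $\zeta$ was arbitrary, both claims follow. ■

### 4.1. Proof of Theorem 8

We need two lemmas, whose proofs are deferred to the appendices. For a unit vector $v\in\mathbb R^b$, let $N_{a,s}$ denote the law of $av+sW/\sqrt b$, where $W\sim N(0,I_b)$. This law models the projection of a diffuse cloud of radius $s$ whose centre is at distance $a$ from the origin.

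The first lemma says that moving the cloud off centre never hurts. A single ball works against every point outside radius $R$.

**Lemma 9** *Let $R>1$, $t\in(0,1)$ and $\zeta>0$. There exist $\iota\in(0,1)$ and $b_0$ with the following property. For all $a,s\ge0$ with $a^2+s^2\le1$ there are $z\in\mathbb R$ and $\varrho>0$, Borel in $(a,s)$, such that for all $b\ge b_0$ and all unit $v\in\mathbb R^b$:*

1. $N_{a,s}\big(\overline B(zv,\varrho)\big)\ge e^{-b(I(t)+\zeta)}$;
2. $N_{a',s'}\big(\overline B(zv,\varrho+2\iota)\big)\le e^{-b(I(t/R)-\zeta)}$ *whenever* $a'^2+s'^2\ge R^2(1-\iota)^2$.

The second is a uniform version of the theorem of Diaconis and Freedman (1984).

**Lemma 10** *For $b\in\mathbb N$ and $\epsilon>0$ there is $\eta\in(0,1)$ with the following property. Let $s\in[0,1]$, and let $P$ be a probability measure on the closed unit ball of any $\mathbb R^d$ such that*
$$P\big(\big|\|x\|^2-s^2\big|>3\eta\big)\le\eta,\qquad P\big(\langle x,\theta\rangle>\eta\big)\le\eta\ \text{ for all unit }\theta.$$
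*Let $\Theta$ be a $b\times d$ matrix with i.i.d. $N(0,1/b)$ entries. With probability at least $1-\epsilon$, the Lévy-Prokhorov distance between $P_\Theta$ and $N_{0,s}$ is less than $\epsilon$.*

Before each block of rows, we condition $H$ until Lemma 10 applies. The total cost of doing so turns out to be independent of $k$. This step is in the spirit of the reduction to pseudo-random instances in Andoni and Razenshteyn (2015), and it uses a potential argument familiar from core-sets (Bădoiu and Clarkson, 2003).

**Proof [Proof of Theorem 8]** It suffices to prove the result with $C\zeta$ in place of $\zeta$, where $C$ depends only on $t$ and $R$. We may assume $\zeta<\min\{1/4,I(t/R)/2\}$.

*Parameters.* Take $\iota,b_0$ from Lemma 9. Fix $b\ge b_0$ so large that
$$e^{-b\zeta}\le\zeta/3,\qquad\mathbb P\big[\,\big|\|W\|/\sqrt b-1\big|>\iota\big]\le\zeta/3.$$
Take $\eta$ from Lemma 10 with $\epsilon\doteq\min\{\iota,\ \zeta/3,\ \frac12e^{-b(I(t)+\zeta)}\}$. Put $J\doteq\lfloor k/b\rfloor$, and let $\Theta_1,\dots,\Theta_J$ be consecutive blocks of $b$ rows of $M/\sqrt b$.

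We maintain conditioned versions $G',H'$ of $G,H$. Initially $G'=G$. To initialise $H'$, choose $\rho\le1$ such that the shell $\{\rho^2-\eta\le\|x\|^2\le\rho^2\}$ has $H$-mass at least $\eta/2$, and condition on this shell. Each round $j=1,\dots,J$ has two steps.

*Step 1: flattening.* Let $x_*$ be the point of least norm in the closed convex hull of $\mathrm{supp}(H')$. While some unit vector $\theta$ has $H'(\langle x-x_*,\theta\rangle>\eta)>\eta$, condition $H'$ on that half-space and recompute $x_*$.

Every point $x$ of the hull satisfies $\langle x-x_*,x_*\rangle\ge0$. After one such conditioning, the new point $x_*'$ lies in the old hull and has $\langle x_*'-x_*,\theta\rangle\ge\eta$. Hence
$$\|x_*'\|^2\ge\|x_*\|^2+\|x_*'-x_*\|^2\ge\|x_*\|^2+\eta^2.$$
The support of $H'$ only shrinks during the construction, so $\|x_*\|$ never decreases, and it is at most $1$. There are therefore at most $\eta^{-2}$ such conditionings *over all rounds together*.

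When Step 1 stops, write $x_*=au$ with $a\ge0$ and $\|u\|=1$, and put $s\doteq\sqrt{\rho^2-a^2}$. On the support of $H'$,
$$\|x-x_*\|^2=\|x\|^2-a^2-2a\langle x-x_*,u\rangle\le s^2.$$
This quantity is at least $s^2-3\eta$ outside a set of $H'$-mass at most $\eta$. So Lemma 10 applies to the law of $x-x_*$ under $H'$. Take $z,\varrho$ from Lemma 9 for this $(a,s)$.

Everything so far depends only on $\Theta_1,\dots,\Theta_{j-1}$. To make the choices measurable, take the first admissible $\theta$ in a fixed dense sequence. By Fatou's lemma this does not change the stopping rule.

*Step 2: revealing a block.* Let $Z\doteq\Theta_ju$, $v\doteq Z/\|Z\|$ and $B\doteq\overline B(zv,\varrho+2\iota)$. Call the round *successful* if
$$H'(\Theta_j^{-1}B)\ge e^{-b(I(t)+2\zeta)},\qquad G'(\Theta_j^{-1}B)\le e^{-b(I(t/R)-2\zeta)}.\tag{8}$$
In that case set $B_j\doteq B$ and condition both measures on $\Theta_j^{-1}B$. (If its $G'$-mass is zero, leave $G'$ unchanged; the final set will then have $G_M$-mass zero.) Otherwise set $B_j\doteq\mathbb R^b$ and change nothing.

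*Each round fails with conditional probability at most $\zeta$.* The event $E\doteq\{|\|Z\|-1|\le\iota\}$ fails with probability at most $\zeta/3$, as does the conclusion of Lemma 10. When that conclusion holds, Lemma 9(1) gives
$$H'\big(\|\Theta_j(x-x_*)-(z-a)v\|\le\varrho+\iota\big)\ge N_{a,s}\big(\overline B(zv,\varrho)\big)-\epsilon\ge e^{-b(I(t)+2\zeta)}.$$
On $E$, the point $\Theta_jx_*=a\|Z\|v$ is within $\iota$ of $av$. The first part of (8) follows.

For the second part, fix $x$ with $\|x\|\ge R$. Given $Z$, the vector $\Theta_jx$ has law $N_{a',s'}$, where
$$a'=\langle x,u\rangle\|Z\|,\qquad s'=\|x-\langle x,u\rangle u\|.$$
On $E$ we have $a'^2+s'^2\ge R^2(1-\iota)^2$. Lemma 9(2) and Fubini's theorem give
$$\mathbb E\big[\mathbb 1_E\cdot G'(\Theta_j^{-1}B)\big]\le e^{-b(I(t/R)-\zeta)}.$$
By Markov's inequality, the probability that $E$ holds and the second part of (8) fails is at most $e^{-b\zeta}\le\zeta/3$.

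*Conclusion.* By the Azuma-Hoeffding inequality, with probability at least $1-e^{-\zeta^2J/2}$ at most $2\zeta J$ rounds fail. Let $A\doteq B_1\times\dots\times B_J\times\mathbb R^{k-bJ}$. Multiplying the conditional probabilities of all the conditionings gives
$$H_M(A)\ge\frac\eta2\cdot\eta^{1/\eta^2}\cdot e^{-k(I(t)+2\zeta)},\qquad G_M(A)\le e^{-(1-2\zeta)(k-b)(I(t/R)-2\zeta)}.$$
Since $b$ and $\eta$ do not depend on $k,d,G$ or $H$, the result follows for large $k$. ■

The results have three limitations. The lower bound on estimation concerns conservative estimators, and does not cover those whose upper confidence guarantee holds only on average over $M$. The upper bounds are for Gaussian matrices, whereas Reeve and Kabán (2019) allow sub-Gaussian ones. Finally, we make no claim that $\hat\kappa_{\rm PB}$ can be computed efficiently. It would be interesting to know whether an efficient estimator, or one based on a single ball, can follow the entire curve (4).

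## Appendix A. Proof of Lemma 9

For $s,\tau>0$, the Kullback-Leibler divergence $\mathrm{KL}(N_{c,\tau}\|N_{a,s})$ equals $b\cdot D(c,\tau|a,s)$, where
$$2D(c,\tau|a,s)\doteq\frac{\tau^2+(c-a)^2}{s^2}-1+\log\frac{s^2}{\tau^2}.$$
We first prove an exact comparison, and then add the slack that Lemma 9 requires.

**Lemma 11** *Let $t\in(0,1)$, $a\ge0$, $s>0$ and $a^2+s^2\le1$. There are $z\in[0,1]$, $c\in\mathbb R$ and $\tau\ge se^{-I(t)-1/2}$ such that $D(c,\tau|a,s)=I(t)$ and, with $\varrho_0^2\doteq(c-z)^2+\tau^2$,*
$$N_{a',s'}\big(\overline B(zv,\varrho_0)\big)\le e^{-bI(t/L)}\tag{9}$$
*for all $b$, all $L\ge1$ and all $a'\in\mathbb R$, $s'\ge0$ with $a'^2+s'^2\ge L^2$. For $(a,s)=(0,1)$ one has $z=0$ and $\varrho_0=t$.*

**Proof** Since $D$ is scale invariant and $I$ is decreasing, we may rescale so that $a^2+s^2=1$.

*Choice of parameters.* For $p\ge0$ put
$$c\doteq(1-p)a,\qquad\tau^2\doteq(1-p)s^2-p^2a^2.$$
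Then $2D(c,\tau|a,s)=\log(s^2/\tau^2)-p$. This increases strictly from $0$ to $\infty$ as $p$ runs from $0$ to the positive root of $\tau^2$, which is at most $1$. Fix the unique $p\in(0,1)$ in this range for which $D=I(t)$. The lower bound on $\tau$ follows.

Let $K\doteq(s^2+pa^2)/\tau^2$, so that $1+pK=s^2/\tau^2$. Direct substitution gives
$$\log(1+pK)-p=2I(t),\qquad\frac{c^2}{1-p}+K\tau^2=1,\qquad K(1-p)\ge1.\tag{10}$$
We also have $Kt^2\ge1$. Otherwise (10) and $\log y\le y-1$ would give
$$2I(t)<\log(1+p/t^2)-p=\log(t^2+p)-p-\log t^2\le2I(t).$$
Put $\chi\doteq1/(K(1-p))\in(0,1]$ and $z\doteq(1-\chi)c$. When $(a,s)=(0,1)$, this gives $c=z=0$ and $\varrho_0=\tau=t$.

*The disc lies in an ellipse.* Let $(c',\tau')$ lie in the disc $(c'-z)^2+\tau'^2\le\varrho_0^2$. Then
$$\tau'^2+\chi c'^2=\tau'^2+(c'-z)^2+\chi(1-\chi)c^2-(1-\chi)(c'-c)^2\le\tau^2+\chi c^2.$$
Multiplying by $K$ and using (10),
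$$\frac{c'^2}{1-p}+K\tau'^2\le1.\tag{11}$$
In particular $|c'|<1$, which proves (9) when $s'=0$.

*The ellipse is far from every outside point.* Let $s',\tau'>0$, with $a'^2+s'^2\ge L^2$ and $(c',\tau')$ satisfying (11). We claim that
$$D(c',\tau'|a',s')\ge I(t/L).\tag{12}$$
Put $w\doteq L^{-2}\in(0,1]$ and $q\doteq1-(1-p)w\in(0,1)$. Apply $X-1\ge\log(X+q)-q$ with $X=(\tau'^2+(c'-a')^2)/s'^2$ to get
$$2D(c',\tau'|a',s')\ge\log\left(1+\frac{(c'-a')^2+qs'^2}{\tau'^2}\right)-q.$$
Next use $s'^2\ge L^2-a'^2$, minimise over $a'\in\mathbb R$, and apply (11):
$$(c'-a')^2+qs'^2\ge qL^2-\frac{qc'^2}{1-q}=qL^2\Big(1-\frac{c'^2}{1-p}\Big)\ge qL^2K\tau'^2.$$
Since $2I(t/L)=t^2w-1-\log(t^2w)$, it follows that
$$2D(c',\tau'|a',s')-2I(t/L)\ge\psi(w)\doteq(1-p-t^2)w+\log\Big(t^2\big(w+K-K(1-p)w\big)\Big).$$
The function $\psi$ is concave on $[0,1]$. We have $\psi(0)=\log(Kt^2)\ge0$, and $\psi(1)=0$ by (10). Hence $\psi\ge0$ on $[0,1]$, proving (12).

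*Chernoff bound.* For $\xi\ge0$, tilt $N_{a',s'}$ by $\exp(-\xi b\|y-zv\|^2/2)$. The result is $N_{c',\tau'}$, with
$$c'-z=\frac{a'-z}{1+\xi s'^2},\qquad\tau'^2=\frac{s'^2}{1+\xi s'^2}.$$
Under this law, $\|y-zv\|^2$ has mean $(c'-z)^2+\tau'^2$. At $\xi=0$ the mean exceeds $\varrho_0^2$, since otherwise (12) would give $0\ge I(t/L)$. The mean tends to $0$ as $\xi\to\infty$, so we can choose $\xi$ to make it equal $\varrho_0^2$.

The log-likelihood ratio of $N_{c',\tau'}$ to $N_{a',s'}$ is a decreasing affine function of $\|y-zv\|^2$. On $\overline B(zv,\varrho_0)$ it is therefore at least its mean under $N_{c',\tau'}$, which is $bD(c',\tau'|a',s')$. Together with (12), this proves (9). ■

**Proof [Proof of Lemma 9]** Choose $\vartheta\in(0,1)$ so small that
$$L\doteq\frac{R(1-\vartheta)-2\vartheta}{1+2\vartheta}>1,\qquad I(t/L)\ge I(t/R)-\zeta.$$
Put $s_0\doteq t(L-1)/L$ and $\iota\doteq\vartheta s_0e^{-I(t)-1/2}\le\vartheta$.

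If $s>s_0$, take $z,c,\tau,\varrho_0$ from Lemma 11. If $s\le s_0$, take $z\doteq a$ and $\varrho_0\doteq s_0$. In this second case (9) still holds for our $L$. Indeed, $a'^2+s'^2\ge L^2$ implies $(a'-a)^2+s'^2\ge(L-1)^2$, so we can apply the case $(0,1)$ of Lemma 11, scaled by $(L-1)/L$ and translated by $av$.

In both cases $\iota\le\vartheta\varrho_0$. Set $\varrho\doteq(1+\vartheta)\varrho_0$. These choices are Borel in $(a,s)$.

For part 2, note that $\varrho+2\iota\le(1+2\vartheta)\varrho_0$. Dilating about $zv$ gives
$$N_{a',s'}\big(\overline B(zv,(1+2\vartheta)\varrho_0)\big)=N_{a'',s''}\big(\overline B(zv,\varrho_0)\big),\qquad(a'',s'')\doteq\frac{(a'+2\vartheta z,\ s')}{1+2\vartheta}.$$
The vector $(a'',s'')$ has norm at least $L$, so (9) applies.

For part 1, write $B\doteq\overline B(zv,\varrho)$. If $s\le s_0$, then $N_{a,s}(B)\ge\mathbb P[\|W\|\le(1+\vartheta)\sqrt b]$, which tends to $1$ as $b\to\infty$.

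If $s>s_0$, then under $N_{c,\tau}$ the variable $\|y-zv\|^2$ has mean $\varrho_0^2$ and variance $(4(c-z)^2\tau^2+2\tau^4)/b\le2\varrho_0^4/b$. Chebyshev's inequality gives $N_{c,\tau}(B)\ge1-1/(2b\vartheta^2)$. By the data processing inequality,
$$N_{c,\tau}(B)\cdot\log\frac1{N_{a,s}(B)}\le bI(t)+\log2.$$
In both cases part 1 follows for all $b\ge b_0$, with $b_0$ independent of $(a,s)$. ■

## Appendix B. Proof of Lemma 10

**Proof [Proof of Lemma 10]** We follow the second moment argument of Diaconis and Freedman (1984). Suppose the claim fails along a sequence $\eta_i\to0$, with measures $P_i$, radii $s_i$ and matrices $\Theta_i$. Passing to a subsequence, we may assume $s_i\to s$.

Let $x_i,x_i'$ be independent draws from $P_i$. The hypotheses imply that $\|x_i\|^2\to s^2$, $\|x_i'\|^2\to s^2$ and $\langle x_i,x_i'\rangle\to0$ in probability. Given $x_i,x_i'$, the pair $(\Theta_ix_i,\Theta_ix_i')$ is centred Gaussian, with covariance determined by these three numbers. It therefore converges in law to $N_{0,s}\otimes N_{0,s}$.

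Let $f$ be bounded and continuous on $\mathbb R^b$. The first two moments of $\int f(\Theta_ix)\,dP_i(x)$ then converge to $\int f\,dN_{0,s}$ and its square. Hence this integral converges in probability to $\int f\,dN_{0,s}$.

Realise the $\Theta_i$ on one probability space. Along a further subsequence, the convergence holds almost surely for every $f$ in a countable convergence-determining family. Thus $(P_i)_{\Theta_i}\to N_{0,s}$ weakly, almost surely. Also $N_{0,s_i}\to N_{0,s}$. So the Lévy-Prokhorov distance between $(P_i)_{\Theta_i}$ and $N_{0,s_i}$ tends to zero in probability along this subsequence, which is a contradiction. ■
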